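# Uncertainty and Autonomy: The Price of Stability of Local Energy Markets with Startup Costs and No Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers are free to leave a local energy market (LEM), so a grid operator cannot always keep the markets it prefers. We determine the worst-case loss that this causes in radial grids without coalitional externalities, under arbitrary forecast errors. LEMs pay a startup cost and may be formed or dissolved on any of $H$ days, with expected costs known in advance. An LEM is stable if its savings can be shared over its lines so that no part of it gains by splitting off for any part of its life. Let $d\ge2$ bound the number of downstream lines at a bus. If any connected subgrid may form an LEM, the worst-case ratio of optimal savings to optimal stable savings is $\Theta(\sqrt d\,(1+\log_dH))$. If every LEM has a single boundary node, it is $\Theta(\min\{d,\sqrt d\,(1+\log_dH)\})$, which stays bounded over all horizons. Neither bound depends on the number of prosumers or on the size of the errors. For one day and no startup costs, we find the exact worst-case ratio of every topology. For single-boundary LEMs and bounded $d$, a polynomial-time algorithm attains the guarantee up to a factor $1-\varepsilon$. An example shows that externalities can make the ratio infinite.

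**Index Terms.** Local energy markets, Cooperative game theory, Price of stability, Startup costs, Uncertainty

## I. Introduction

### A. Motivation and related work

Participation in a Local Energy Market (LEM) is voluntary. A Distribution System Operator (DSO) can calculate which prosumers ought to trade with each other, but such a group lasts only if no part of it prefers to leave. In standard models without network constraints this is no obstacle, because the community of all prosumers is cheapest and has a nonempty core [2], [3].

Vaishampayan and Kamgarpour [1] showed that forecast errors in a constrained grid change the picture. Trade loads the lines, errors then cause violations, and the cheapest partition of the grid can be unstable. They proposed the *optimal stable partition* as a compromise. They identified it in two extreme regimes, perfect forecasts and complete congestion, and computed it by exhaustive search in between.

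Two questions remain. The first is **how much stability costs**: nothing in [1] prevents the compromise from discarding almost all the benefit of local trade. The second is **how long an LEM should last**. The horizon in [1] is fixed, and choosing it endogenously under startup costs is left as an open problem [1, Sec. VII-C]. We treat the two questions together, drawing on two strands of literature.

**1. Stable coalition formation.** Partitions in which every coalition has a nonempty core were studied for energy communities in [4]. The authors of [5] optimize over such partitions by integer programming. Control schemes such as [6] re-form energy coalitions at every time step.

The closest worst-case results concern the outside subsidy needed to stabilize a one-period superadditive game. None is needed if the players are the vertices of a tree and coalitions are connected [7]. For $k$ unrestricted players a factor $\sqrt k$ suffices and is asymptotically necessary [8], and bounds in terms of treewidth are given in [9]. In our setting there is no subsidy, different coalitions may meet at a bus, and coalitions overlap in time. To our knowledge, no earlier work bounds the resulting loss.

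**2. Packing and coloring.** An LEM with a lifetime occupies a subtree of the grid during an interval of days. For single-boundary LEMs in a binary grid these objects can be drawn as rectangles, for which a constant-factor coloring bound is known [10, Prop. 6]. Recent lower bounds for rectangle packing appear in [11]. Larger buses and general LEMs do not have this structure. Our lower bounds use the idea of encoding an online coloring game in a tree [12], and they generalize the recursion behind Burling's graphs and their weighted version [13], [14].

### B. Contributions

Our main contribution is Theorem IV.1. In the absence of externalities, it determines the worst-case price of stability up to absolute constants, for every branching $d\ge2$ and every horizon $H$. Theorem IV.2 gives the exact price in the fixed-horizon setting of [1]. Table I summarizes both.

| Admissible LEMs | One day, no startup cost | $H$ days with startup costs |
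|---|---|---|
| Single boundary node | exactly $\gamma_d\sim\sqrt d$ | $\Theta(\min\{d,\sqrt d\,(1+\log_dH)\})$ |
| Any connected subgrid | exactly $\gamma_\Delta\sim\sqrt\Delta$ | $\Theta(\sqrt d\,(1+\log_dH))$ |

*Table I: Worst-case price of stability without externalities. Here $\Delta$ is the maximum degree, and $\gamma_k$ is defined in Section IV.*

We also show that the range of payback times can replace the horizon in these upper bounds (Corollary IV.1). For single-boundary LEMs and bounded $d$, we replace exhaustive search by polynomial-time algorithms (Proposition IV.1).

### C. Organization

Section II recalls the grid and cost models. Section III formulates the objectives of the DSO and the prosumers over time. Section IV states the results and the algorithm. Section V gives examples and discusses limitations, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

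### A. Grid and admissible LEMs

The grid is a tree with $n$ lines, rooted at the point of common coupling (PCC). We assume that at least two lines leave the PCC. The leaves are the prosumers $\mathcal M$, and the other nodes are called buses. The *branching* $d$ is the largest number of downstream lines at a bus. The maximum degree is $\Delta\in\{d,d+1\}$.

An LEM $F$ is a subtree with at least one line. Its prosumers form the set $\mathcal M_F$, and its *top bus* is its node nearest to the PCC. The LEMs of a partition have no lines in common. A prosumer alone on its own line *self-consumes individually*. Following [1], we consider two rules for which LEMs are admissible.

- **Connected rule.** Every subtree is admissible.
- **Single-boundary rule.** An admissible LEM consists of a bus, some of its downstream lines, and everything beyond those lines. It needs only one metering point.

### B. Two-stage coalition costs

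We use the cost model of [1] under strict self-consumption. A day consists of several periods $p$.

In the *ex-ante* stage, an LEM $F$ chooses flexibility dispatches $\boldsymbol u_m$ from convex sets to minimize convex costs $\sum_mC_m(\boldsymbol u_m)$. It must balance the forecasts $\hat U_m^p$ in each period and respect line and voltage limits under the Linear DistFlow equations.

In the *ex-post* stage, the prosumptions $U_m^p$ are realized and the net error is balanced at the top bus. The cost of $F$ on day $t$ is

$$
\phi_t(F)=\sum_{m\in\mathcal M_F}C_m(\boldsymbol u_m)+\mathbb E\sum_p\Big[\alpha^E\Big|\sum_{m\in\mathcal M_F}(U_m^p-\hat U_m^p)\Big|+\alpha^S\sum_{e\in F}(|S_e^p|-\overline S_e)^++\Gamma_F^p\Big].\tag{1}
$$

Here $S_e^p$ is the realized flow on line $e$, $\overline S_e$ is its limit, and $\Gamma_F^p$ is the penalty for voltage violations inside $F$.

**Assumption II.1** (No externalities). *Individual self-consumption is feasible. The cost $\phi_t(F)$ of an admissible LEM does not depend on how the rest of the grid is partitioned, and the cost of a partition is the sum of the costs of its LEMs.*

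Under the single-boundary rule, this separation of costs is established in [1, Prop. IV.1]. Under the connected rule it holds when voltage limits never bind, since a balanced LEM causes no flow outside its own lines.

We measure the benefit of an LEM by its *daily saving* over individual self-consumption,

$$
v_t(F)=\sum_{m\in\mathcal M_F}\phi_t(\{m\})-\phi_t(F).
$$

## III. Scheduling objectives

### A. DSO's perspective: optimal scheduling

Consider days $1,\dots,H$. A *contract* $c=(F,I)$ operates an admissible LEM $F$ during an interval $I$ of days. Its *lifetime* is $|I|$, and its *cells* are the pairs $(e,t)$ with $e$ a line of $F$ and $t\in I$. Forming $F$ costs $s(F)\ge0$, with $s=0$ for individual self-consumption. The *value* of the contract is

$$
v(c)=\sum_{t\in I}v_t(F)-s(F).\tag{2}
$$

Two contracts *conflict* if they share a cell. A *schedule* is a set of contracts without conflicts. Prosumers not covered on a given day self-consume individually, so a schedule specifies a partition for each day. Its total value is the cost it saves. The DSO wants the largest total value, which we denote by $V^\star$.

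### B. Prosumers' perspective: stable scheduling

A *subcontract* of $(F,I)$ is a contract $(F',I')$ with $F'\subseteq F$ and $I'\subseteq I$. For numbers $y$ on cells, let $y(c)$ be their sum over the cells of $c$.

**Definition III.1** (Stable schedule). *A contract $c$ is stable if there are shares $y\ge0$ on its cells such that $y(c)=v(c)$ and $y(c')\ge v(c')$ for every subcontract $c'$. A schedule is stable if all its contracts are.*

Thus every contract balances its own budget over its life. No part of it gains by paying a startup cost and operating separately, either for a while or for good.

For $H=1$ and $s=0$, this is the stability notion of [1] written in savings. Nonnegativity is the core constraint for subgraphs with one line. As in [1], shares are assigned to lines. Under the single-boundary rule, the share of a line can be passed to any prosumer beyond it without violating a constraint, so only prosumers need be paid.

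Let $V^{\rm st}$ be the largest value of a stable schedule. The *price of stability* is $V^\star/V^{\rm st}$, with $0/0=1$.

## IV. Optimal stable scheduling

Let $\pi_{\rm con}(d,H)$ and $\pi_{\rm sb}(d,H)$ be the suprema of the price of stability under the connected and single-boundary rules. They are taken over all grids with branching at most $d$, all startup costs, and all data satisfying Assumption II.1.

**Theorem IV.1** (Price of stability under startup costs). *Let $d\ge2$, $H\ge1$ and $\Lambda=1+\log_dH$. Then*

$$
\tfrac1{10}\sqrt d\,\Lambda\ \le\ \pi_{\rm con}(d,H)\ \le\ 14\sqrt d\,\Lambda,
$$

$$
\tfrac1{16}\min\{d,\sqrt d\,\Lambda\}\ \le\ \pi_{\rm sb}(d,H)\ \le\ \min\{8d,\,14\sqrt d\,\Lambda\}.
$$

*Moreover, $\sup_H\pi_{\rm sb}(d,H)\ge d-1$. The lower bounds hold in model (1) with zero-mean forecast errors and one common startup cost.*

The proof is given in Appendices A.1–A.4. It shows that the contracts used by an optimal *fractional* schedule are automatically stable, and then determines how much is lost in selecting an actual schedule from them.

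The upper bounds use nothing about the numbers $v(c)$. They therefore also cover losses, unbalanced phases and nonconvex flexibility, provided that there are no externalities. The theorem also separates the two rules. With a single metering point, stable schedules keep a fixed share of the optimal savings over any horizon. Without it they need not, even in binary grids.

Without startup costs the price can be found exactly. Let $\gamma_k$ be the largest total weight that can be placed on a pairwise intersecting family of nonempty subsets of $\{1,\dots,k\}$, subject to each point lying in sets of total weight at most one.

**Theorem IV.2** (Exact price for a fixed horizon). *Fix any grid topology, and let $H=1$ and $s=0$. Over data satisfying Assumption II.1, the supremum of the price of stability is $\gamma_d$ under the single-boundary rule and $\gamma_\Delta$ under the connected rule. These remain upper bounds for every $H$ if $s=0$. Furthermore,*

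$$
\gamma_2=1,\qquad\gamma_3=\tfrac32,\qquad\gamma_k\le\sqrt k,\qquad\gamma_k/\sqrt k\to1.
$$

The proof is in Appendix A.5. The price of a grid is thus that of its worst bus, and losses at different buses do not compound. Comparing the two theorems, startup costs raise the single-boundary price from about $\sqrt d$ to order $d$.

We next identify the relevant timescales. For a contract of positive value, define the *payback time*

$$
\tau(c)=\frac{s(F)\,|I|}{\sum_{t\in I}v_t(F)},
$$

which is its startup cost divided by its average daily saving.

**Corollary IV.1** (Lifetimes). *Let Assumption II.1 hold, under either rule, and let $0<\tau_-\le\tau_+$. Suppose that every contract of positive value has $\tau\ge\tau_-$, and that some optimal schedule consists of positive-value contracts with $\tau\le\tau_+$. Put $L=\lceil3\tau_+\rceil$. Then there is a stable schedule with all lifetimes in $[\tau_-,L]$ and value at least*

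$$
\frac{V^\star}{28\sqrt d\,\big(1+\log_d(L/\tau_-)\big)}.
$$

The proof is in Appendix A.6. If payback times are comparable, LEMs that live for a few payback times recover the fixed-horizon guarantee up to a constant, however large $H$ is.

The upper bounds are constructive. They rest on the linear program

$$
Y=\max_{x\ge0}\ \sum_cv(c)\,x_c\qquad\text{s.t.}\quad\sum_{c\,\ni\,(e,t)}x_c\le1\ \text{ for every cell }(e,t).\tag{3}
$$

**Algorithm 1** (Stable scheduling with accuracy $\varepsilon\in(0,1)$).

1. Find a basic optimal solution $x$ of (3) and an optimal dual solution $y$.
2. Set $\omega=\lceil nH/\varepsilon\rceil$. Take $\lfloor\omega x_c\rfloor$ copies of each contract of positive value.
3. Divide the copies into schedules as in Lemma A.2. Under the single-boundary rule, use Lemma A.3 instead if it gives fewer schedules.
4. Return the schedule of largest value, with the shares $y$.

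**Proposition IV.1** (Computation). *Let Assumption II.1 and the single-boundary rule hold, and let the costs $\phi_t(F)$ and $s(F)$ be given. Algorithm 1 returns a stable schedule of value at least $(1-\varepsilon)V^\star/\min\{8d,14\sqrt d\,\Lambda\}$. Its running time is polynomial in $n$, $H$, $2^d$, $1/\varepsilon$ and the bit length of the costs. For $H=1$, an optimal stable partition can be found exactly in time polynomial in $n$, $2^d$ and that bit length.*

The proof is in Appendix A.7.

## V. Examples and discussion

### A. Scheduling under no externalities

**Example 1.** Take the single-boundary rule on a binary grid with five prosumers. One feeder serves $\{1,2\}$. The other serves $\{3,4,5\}$, with $\{4,5\}$ on a common bus. Let $H=3$ and $s=20$, with the daily savings of Table II. By Lemma A.4, these savings occur in model (1).

| Prosumers | Day 1 | Day 2 | Day 3 |
|---|---|---|---|
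| $\{1,2\}$ | 8 | 8 | 8 |
| $\{3,4,5\}$ | 12 | 12 | 0 |
| $\{4,5\}$ | 0 | 12 | 12 |
| All | 24 | −19 | 24 |

*Table II: Daily savings in Example 1.*

The DSO prefers one LEM for all three days, with value $9$. Five of its subcontracts have value $4$ each:

- the whole grid on day 1;
- the whole grid on day 3;
- $\{1,2\}$ on days 1–3;
- $\{3,4,5\}$ on days 1–2;
- $\{4,5\}$ on days 2–3.

No cell lies in more than two of them, so stability would require $20\le2\cdot9$. The best stable schedule has value $8$. With $s=0$, Theorem IV.2 would give price one on this grid. The startup cost itself creates the conflict.

### B. Partitioning under externalities

**Example 2.** Take the connected rule, one period, and a zero imbalance price. Prosumer 1 is attached to the PCC. Prosumers 2 and 3 are attached to a bus one line downstream. If 1 and 2 are in the same LEM, then 2 supplies one unit to 1, for a flexibility gain of $1$. The realized errors are $+0.1$ at prosumer 2 and $-0.1$ at prosumer 3. If the trade occurs, the line of prosumer 2 is overloaded at cost $2$.

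Let the squared voltage at the downstream bus rise by $1$ per unit of export. Let the error of prosumer 3 put its own squared voltage $2$ below that of the bus. Its deviation limit is $1$, with a penalty of $3$ per unit, and all other limits are slack. The trade then removes a voltage penalty of $3$, so the grid saves $1-2+3=2$.

The LEM $\{1,2\}$ loses $1$ and is unstable. In $\{1,2,3\}$, prosumer 3 can leave and still gain $3$, because under the deviation model of [1] the others keep trading. This exceeds the total saving of $2$, so this LEM is also unstable. No partition without the trade saves anything. The price of stability is therefore infinite, and Assumption II.1 cannot simply be dropped.

### C. Discussion

The lower bounds in Theorem IV.1 are worst-case statements. They use tuned costs, many periods per day, and grids whose size can be exponential in $H$. They also use the right of a group to leave temporarily. The upper bounds apply to all data satisfying Assumption II.1, and they remain valid if exit rights are weaker.

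As in [1], stability protects against splits and not against mergers. We also assume that expected daily savings are known when the schedule is chosen. We have run no simulations, and typical losses may be far smaller than the worst case.

## VI. Conclusion

For radial grids without externalities, we determined the worst-case cost of the prosumers' freedom to split off. The result is exact for a fixed horizon without startup costs, and tight up to constants when lifetimes are chosen under startup costs. The cost is governed by the branching of the grid and the number of timescales, and a single metering point keeps it bounded over all horizons.

Future work could sharpen the constants, adapt schedules to information that arrives over time, and identify classes of externalities that admit a finite bound.

## Appendix A: Proofs

### A.1 Stability of the fractional optimum

**Lemma A.1.** *Restrict (3) to contracts of lifetime at most $L$, where $L=H$ imposes no restriction. Then $Y$ is at least the value of every schedule of such contracts. If $x$ is optimal, every contract with $x_c>0$ is stable.*

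*Proof.* The indicator vector of a schedule is feasible, which gives the first claim. An optimal dual solution $y\ge0$ satisfies $y(c')\ge v(c')$ for every contract $c'$ in the program. This includes every subcontract of $c$. By complementary slackness, $y(c)=v(c)$ whenever $x_c>0$. ∎

This is the duality argument behind balanced aspirations in cooperative games [15].

### A.2 Proof of the upper bounds in Theorem IV.1

A multiset of contracts has *load at most $\omega$* if each cell lies in at most $\omega$ of its members. A *coloring* gives conflicting members different colors, so that each color class is a schedule.

We use one fact repeatedly. If two LEMs share a line, their top buses are equal or one is upstream of the other. In the second case, the upstream LEM contains the line just above the top bus of the other.

**Lemma A.2.** *A multiset of load at most $\omega$ with lifetimes in $[\ell,L]$, where $\ell>0$, can be colored with at most $14\sqrt d\,(1+\log_d(L/\ell))\,\omega$ colors.*

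*Proof.* Group the contracts by lifetime into ranges $[\lambda,\lambda\sqrt d)$ with $\lambda=\ell d^{i/2}$, $i=0,1,\dots$. Split each group into *narrow* contracts, which use at most $\sqrt d$ lines at their top bus, and the remaining *wide* ones. This gives at most $4(1+\log_d(L/\ell))$ classes.

Color each class greedily with its own colors. Process contracts by increasing depth of the top bus, and break ties by first day. Let $c=(F,I)$ have top bus $b$. An earlier conflicting contract in its class is of one of two kinds.

*Its top bus is upstream of $b$.* It then contains the line just above $b$. Mark the first day of $I$, every $\lceil\lambda\rceil$-th day of $I$ after that, and the last day of $I$. At most $\sqrt d+2$ days are marked. Every interval of at least $\lambda$ days that meets $I$ contains a marked day. Hence there are at most $(\sqrt d+2)\omega$ contracts of this kind.

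*Its top bus is $b$.* It is then active on the first day of $I$ and shares a line at $b$ with $c$. In a narrow class there are at most $\sqrt d\,\omega$ such contracts, counting $c$. In a wide class, each uses more than $\sqrt d$ of the at most $d$ downstream lines at $b$ on that day, which gives the same bound.

Each class thus needs at most $(2\sqrt d+2)\omega$ colors. Finally, $8(\sqrt d+1)\le14\sqrt d$ for $d\ge2$. ∎

The next lemma uses a published result. *First-Fit* processes intervals in any given order and assigns each the smallest positive integer not used on an earlier interval that meets it. If no point lies in more than $\omega$ intervals, First-Fit uses at most $8\omega$ colors [16].

**Lemma A.3.** *Under the single-boundary rule, a multiset of load at most $\omega$ can be colored with at most $8d\omega$ colors.*

*Proof.* Number the downstream lines at each bus with distinct elements of $\{1,\dots,d\}$. Process contracts by increasing depth of the top bus.

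Let $c=(F,I)$ have top bus $b$, and let $e$ be a line of $F$ at $b$. Call a positive integer $m$ *free on $e$* if no earlier contract of level $m$ contains $e$ and meets $I$. The *level* of $c$ is the smallest $m$ that is free on at least one such line. Choose one line on which it is free and call it the *anchor* of $c$. The color of $c$ is the pair formed by its level and the number of its anchor.

Suppose that an earlier contract $c'$ conflicts with $c$ and has the same color. If its top bus is upstream of $b$, then it contains all of $F$, by the single-boundary rule. If its top bus is $b$, then it has the same anchor. In both cases it contains the anchor of $c$ and meets $I$, which contradicts freeness. So we have a coloring.

It remains to show that levels are at most $8\omega$. Fix a prosumer and consider the contracts that contain it. Let $c$ be one of them, of level $m$, and let $e$ be its line at the top bus that leads to this prosumer. No $m'<m$ was free on $e$. Any admissible LEM containing $e$ also contains the prosumer. Hence, within this family, each interval of level $m$ meets an interval of every lower level.

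Within each level, replace every connected cluster of intersecting intervals by its union. Intervals of one level are now disjoint. Each still meets an interval of every lower level, and no day lies in more than $\omega$ intervals. If they are presented in order of level, First-Fit assigns each exactly its level. So these levels are at most $8\omega$. Every contract contains some prosumer, which completes the proof. ∎

Now run Algorithm 1. A basic solution of (3) has at most $nH$ nonzero entries, and $0\le v(c)\le Y$ on its support. The copies therefore have load at most $\omega$ and total value at least

$$
\omega Y-nHY\ge(1-\varepsilon)\omega Y.
$$

If they are colored with at most $K\omega$ colors, some class has value at least $(1-\varepsilon)Y/K$. This class is a stable schedule by Lemma A.1. Letting $\varepsilon\to0$ gives

$$
V^{\rm st}\ge Y/K\ge V^\star/K.
$$

Lemma A.2 with $\ell=1$ and $L=H$ gives $K=14\sqrt d\,\Lambda$ under both rules. Lemma A.3 gives $K=8d$ under the single-boundary rule. ∎

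### A.3 Realizing savings in the two-stage model

**Lemma A.4.** *Fix a topology. For each day $t$, let $f_t$ be any real function on subsets of $\mathcal M$ that vanishes on sets of size at most one. There are data for model (1), with linear flexibility costs, zero-mean errors and slack voltage limits, such that $v_t(F)=f_t(\mathcal M_F)$ for all $F$ and $t$.*

*Proof.* Fix a day. By Möbius inversion, $f_t(X)=\sum_{A\subseteq X,\,|A|\ge2}a_A$ for suitable real numbers $a_A$.

For each $A$ with $|A|\ge2$, designate one member as the buyer. Create one period $(A,j)$ for each other member $j$. In period $(A,j)$, prosumer $j$ can inject any amount in $[0,1]$ at no cost. The buyer can consume an amount $z_A\in[0,1]$, which must be the same in all periods of $A$. Its cost for this is $-\beta_Az_A$, where $\beta_A=|a_A|+1$. All other dispatches and all forecasts are zero. Lines to prosumers have limit $1$, and other lines have limit $2$.

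Consider an LEM $F$ that contains the buyer of $A$. If some member of $A$ is missing from $F$, balance forces $z_A=0$. If $A\subseteq\mathcal M_F$, the unique optimum is $z_A=1$. An LEM without the buyer dispatches nothing in these periods.

In one period of $A$, give the buyer an error $\pm\sigma_A$ with equal probabilities, where

$$
\sigma_A=2(\beta_A-a_A)/\alpha^S.
$$

Choose $\alpha^S$ so large that $\sigma_A\le1$ for all sets and days. At most one prosumer has an error in any period, so imbalance costs cancel in $v_t(F)$. Only the buyer's line can be overloaded. Its expected penalty is $\alpha^S\sigma_A/2$ if $z_A=1$, and zero if $z_A=0$. Hence

$$
v_t(F)=\sum_{A\subseteq\mathcal M_F,\,|A|\ge2}\big(\beta_A-\alpha^S\sigma_A/2\big)=f_t(\mathcal M_F).\qquad∎
$$

**Lemma A.5.** *Let $\mathcal K$ be a set of admissible contracts $c=(F_c,I_c)$ on distinct LEMs. Suppose that each $F_c$ has at least two but not all prosumers, and is the smallest subtree containing them. Let $x$ be feasible for (3). Let $w\ge0$ be weights on $\mathcal K$ such that every schedule within $\mathcal K$ has weight at most one. If*

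$$
1<R<\sum_{c\in\mathcal K}w_cx_c,
$$

*then there are data for model (1), with common startup cost $s=HR$, whose price of stability is at least $R$. If $H=1$, one may take $s=0$ instead.*

*Proof.* The sets $\mathcal M_{F_c}$ are distinct and differ from $\mathcal M$. Apply Lemma A.4 with

$$
f_t(\mathcal M_{F_c})=\frac{w_c+s}{|I_c|}\quad(t\in I_c),\qquad f_t(\mathcal M)=\frac{R+s}{H}\quad(1\le t\le H),
$$

and $f_t=0$ otherwise. For $s=HR$, each displayed saving is at least $R>w_c$, so omitting a single one of these days leaves no positive value. For $H=1$ there is no day to omit. A contract $(F,I)$ of positive value is therefore of one of two kinds.

1. It has $\mathcal M_F=\mathcal M_{F_c}$ and $I\supseteq I_c$ for some $c\in\mathcal K$. It then has $c$ as a subcontract, and its value is $w_c$.
2. It is the whole grid for all $H$ days, with value $R$.

The second kind gives $V^\star\ge R$. If it were stable with shares $y$, then

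$$
R=\sum_{e,t}y_{e,t}\ge\sum_{c\in\mathcal K}x_c\,y(c)\ge\sum_{c\in\mathcal K}x_cw_c>R,
$$

which is impossible. The positive-value contracts of a stable schedule are thus of the first kind. The corresponding members of $\mathcal K$ form a schedule, so $V^{\rm st}\le1$. ∎

We apply this lemma through fractional colorings. A *fractional coloring* of $\mathcal K$ assigns to each contract a set of measure one in a measure space, with disjoint sets for conflicting contracts. Let $\chi$ be the least possible total measure. Equivalently, $\chi$ is the least total weight of schedules that covers each contract once.

By linear programming duality, there are weights $w\ge0$ with total $\chi$ and weight at most one on every schedule. If $\mathcal K$ has load at most $\omega$, then $x_c=1/\omega$ is feasible. Lemma A.5 thus shows that

$$
\text{the supremum of the price of stability on this grid is at least }\chi/\omega.\tag{4}
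$$

### A.4 Proof of the lower bounds in Theorem IV.1

Fix integers $B,h,N\ge1$ and $k\ge0$ with $(N+1)^k\le H$. Fix nonempty, pairwise intersecting sets $A_1,\dots,A_B\subseteq\{1,\dots,h\}$, with repetitions allowed, such that each point lies in at most $q$ of them.

**Windows.** Divide the first $(N+1)^k$ days into $N+1$ equal intervals, and continue recursively down to single days. Call all these intervals, including the initial one, *windows*. A window of $(N+1)^i$ days has *rank* $i$.

List the windows as $W_1,\dots,W_D$ in post-order, so that each comes directly after the block of its proper subwindows. A later window then either contains an earlier one or is disjoint from it.

**Grid.** A *stage* consists of an entry bus and a hub. The entry bus has two downstream lines: *exit $0$* and a line to the hub. The hub has *exits $1,\dots,B$* and $h$ *shared lines*. Each shared line ends at a prosumer.

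The first stage has depth $1$, and its entry bus is the PCC. Every exit of a stage of depth $i<D$ leads to the entry bus of a new stage of depth $i+1$. Exits at depth $D$ end at prosumers. Stages of depth $i$ are assigned the window $W_i$. The branching of this grid is $B+h$.

**Contracts.** Each stage, with window $W$, has $B$ contracts with interval $W$.

- Under the single-boundary rule, the $j$-th LEM consists of the hub, the shared lines in $A_j$, exit $j$, and everything beyond exit $j$.
- Under the connected rule, we prune this LEM. At every later stage whose window contains $W$, we remove exits $1,\dots,B$ and everything beyond them.

In both cases the LEM has at least two lines at its top bus, and all its leaves are prosumers. It misses the prosumers beyond exit $0$ of its own stage. The LEMs are distinct, so the family $\mathcal K$ satisfies the conditions of Lemma A.5.

**Load.** Fix a cell $(e,t)$. The stage containing $e$ contributes at most $q$ contracts to this cell. Each earlier stage on the path from the PCC to $e$ contributes at most one, namely the contract whose exit the path takes. At most $k+1$ windows contain $t$. Under the single-boundary rule the load is therefore at most $k+q$.

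Under the connected rule, at most one earlier stage contributes. If two did, the window of the second would contain that of the first. The path would leave the second through an exit $j\ge1$, which was removed from the first contract. The load is therefore at most $q+1$.

**Colors.** Take any fractional coloring, with measure $\mu$. We walk down from the PCC, choosing one exit at each stage. A contract is *held* if the walk took its exit and has since taken exit $0$ at every stage whose window contains its interval.

Under both rules, a held contract contains all shared lines of the current stage. If its interval lies in the current window, it conflicts with all $B$ contracts of that stage. Those $B$ contracts also conflict with each other, since the sets $A_j$ intersect. Put

$$
g=B\Big(1-\Big(\frac B{B+1}\Big)^N\Big).
$$

*Claim.* Let $W$ have rank $i$. Whatever exits were taken earlier, the exits at the stages of its proper subwindows can be chosen so that, on reaching the stage of $W$, the held contracts inside $W$ use colors of measure at least $ig$.

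The claim is trivial for $i=0$. Suppose it holds for rank $i$, let $W$ have rank $i+1$, and put $a=ig$. We handle its $N+1$ subwindows of rank $i$ in order. Let $Z$ be the union of the colors of held contracts in the subwindows already handled, and let $z=\mu(Z)-a$.

In the first subwindow, apply the claim and then take exit $0$. This gives $z\ge0$.

In each further subwindow, apply the claim to obtain held colors $X$ with $\mu(X)\ge a$. Contracts in earlier subwindows remain held, since their intervals are disjoint from this subwindow. Let $u=\mu(X\setminus Z)$. The $B$ contracts of the current stage have disjoint color sets that avoid $X$. Their union therefore meets $Z$ in measure at most

$$
\mu(Z\setminus X)=\mu(Z)-\mu(X)+u\le z+u.
$$

Hence one of them, say the $j$-th, has measure at least $(B-z-u)/B$ outside $Z$. Taking exit $j$ increases $z$ by at least this amount. Taking exit $0$ increases $z$ by $u$.

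Averaging these two gains with weights $B$ and $1$ shows that the better exit gains at least $(B-z)/(B+1)$. So each further subwindow replaces $B-z$ by at most $\frac B{B+1}(B-z)$. After $N$ of them we have $z\ge g$, which proves the claim.

At the last stage, the $B$ contracts avoid held colors of measure at least $kg$. Thus $\chi\ge kg+B$. For $d\ge B+h$, (4) gives

$$
\pi_{\rm con}(d,H)\ge\frac{kg+B}{q+1},\qquad\pi_{\rm sb}(d,H)\ge\frac{kg+B}{k+q}.\tag{5}
$$

**Parameters.** If $N=B$, then $g\ge B/2$, and so $kg+B\ge(k+2)B/2$.

*Case $d\ge6$.* Let $r=\lfloor\sqrt{2d/3}\rfloor$, so that $r\ge2$ and $r\ge\sqrt d/2$. Index the shared lines by the two-element subsets of $\{1,\dots,r\}$. For each $i\le r$, let $r$ of the sets $A_j$ consist of all pairs that contain $i$. Then $B=r^2$, $q=2r$ and $B+h\le3r^2/2\le d$.

Take $N=B$ and $k=\lfloor\log_dH\rfloor$. Then $(N+1)^k\le H$ and $k+2\ge\Lambda$. By (5),

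$$
\pi_{\rm con}\ge\frac{\Lambda r^2}{2(2r+1)}\ge\frac{\Lambda r}5\ge\frac{\sqrt d\,\Lambda}{10},
$$

$$
\pi_{\rm sb}\ge\frac{(k+2)r^2}{2(k+2r)}\ge\min\Big\{\frac{r^2}4,\frac{\Lambda r}8\Big\}\ge\frac{\min\{d,\sqrt d\,\Lambda\}}{16}.
$$

*Case $2\le d\le5$.* Take $B=h=q=N=1$ and $k=\lfloor\log_2H\rfloor$. Then $\pi_{\rm con}\ge(k+2)/4\ge\sqrt d\,\Lambda/10$. The claimed bound on $\pi_{\rm sb}$ is below one, so it holds trivially.

Finally, for any $d\ge2$ take $h=1$ and $B=q=d-1$. Letting $k$ and $N$ tend to infinity in (5) gives $\sup_H\pi_{\rm sb}(d,H)\ge d-1$. ∎

### A.5 Proof of Theorem IV.2

**Values of $\gamma_k$.** Suppose the smallest set of an intersecting family has size $a$. Every set meets it, so the total weight is at most $a$. Summing the point constraints shows that the total weight is also at most $k/a$. Hence $\gamma_k\le\sqrt k$, $\gamma_2=1$ and $\gamma_3\le3/2$. The three pairs with weight $1/2$ give $\gamma_3=3/2$.

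The lines of a projective plane of prime order $p$, each with weight $1/(p+1)$, give $\gamma_k>p$ for $k\ge p^2+p+1$. The ratio of consecutive primes tends to one, so $\gamma_k/\sqrt k\to1$.

**Upper bound.** Let $H=1$, let $x$ be optimal for (3), and let $k$ be $d$ or $\Delta$ according to the rule. The *trace* of an LEM at a bus $b$ is its set of lines at $b$. Under the single-boundary rule we count only downstream lines, because an LEM that contains the upstream line contains all downstream lines. In both cases, an LEM with a line at $b$ has a nonempty trace, and LEMs with disjoint traces share no line at $b$.

We first round at one bus, using the merging argument of [8]. Restrict $x$ to the LEMs with a line at $b$, and write it as $\sum_Qz_Q\mathbf 1_Q$ with $z\ge0$. Here $Q$ ranges over nonempty families with pairwise disjoint traces. One-member families give such a representation. Choose one that minimizes $\sum_Qz_Q$.

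Let $T_Q$ be the union of the traces in $Q$. If two families of positive weight had disjoint sets $T_Q$, moving weight from both to their union would reduce $\sum_Qz_Q$. So these sets pairwise intersect. Each line lies in sets of total weight at most one, and hence $\sum_Qz_Q\le\gamma_k$.

Select $Q$ with probability $z_Q/\gamma_k$, and select nothing with the remaining probability. Each LEM $F$ at $b$ is then selected with probability $x_F/\gamma_k$.

We now glue these distributions, as in the clique-cutset argument of [17]. Sample at the PCC and proceed downstream. At a bus with upstream line $e$, condition on which LEM containing $e$, if any, was selected at the parent bus. At most one such LEM is selected, and its law is the same in the two local distributions. Each bus therefore keeps its local law.

Since LEMs are connected, each is selected at all of its buses or at none. The selected LEMs share no lines, and they are stable by Lemma A.1. Their expected value is $Y/\gamma_k\ge V^\star/\gamma_k$.

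If $s=0$ and $H>1$, every contract can be cut into one-day contracts without loss. The bound then applies to each day separately.

**Lower bound.** Assume $\gamma_k>1$, and take an optimal intersecting family with positive weights $x_A$. It contains no singleton, since its total weight would then be at most one. It does not contain the full set either, since removing that set and rescaling would increase the total.

Choose a bus $b$ that attains $k$. Under the single-boundary rule, let $F_A$ be the LEM at $b$ with the downstream lines in $A$. Under the connected rule, choose a prosumer in each of the $k$ directions from $b$, and let $F_A$ be the smallest subtree containing those indexed by $A$.

These LEMs conflict pairwise, and $x$ is feasible for (3). Lemma A.5 with $w\equiv1$ gives a price of at least $R$ for every $R<\gamma_k$. ∎

### A.6 Proof of Corollary IV.1

Take a contract $(F,I)$ of the given optimal schedule, with gross saving $G=\sum_{t\in I}v_t(F)$ and startup cost $s$. If $|I|\le L$, keep it. Otherwise $G\ge s|I|/\tau_+\ge3s$, and we cut $I$ into $\lceil|I|/L\rceil$ intervals of length at most $L$. The additional startup cost is at most

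$$
s|I|/L\le G/3\le(G-s)/2.
$$

So (3), restricted to lifetimes at most $L$, has value at least $V^\star/2$.

Every contract of positive value has $|I|>\tau(c)\ge\tau_-$. We may therefore apply Lemma A.1 and the rounding of Appendix A.2 with $\ell=\tau_-$. There are finitely many schedules, so the bound is attained in the limit $\varepsilon\to0$. ∎

### A.7 Proof of Proposition IV.1

The guarantee was proved in Appendix A.2. There are at most $n2^d$ admissible LEMs, so (3) has $nH$ constraints and at most $n2^dH^2$ variables. There are at most $nH\omega$ copies, and both colorings are greedy. The running time is thus polynomial in the stated parameters.

For $H=1$, test the stability of each LEM by a linear program with $O(n2^d)$ constraints. Let $J(b)$ be the largest stable saving in the subgrid beyond node $b$, with $J=0$ at prosumers.

A stable partition of this subgrid consists of stable LEMs with top bus $b$, on disjoint sets of downstream lines, together with a stable partition beyond each unused line. So $J(b)$ is the maximum, over such disjoint sets, of the values of these LEMs plus the values of $J$ at the ends of the unused lines.

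Dynamic programming over subsets of the downstream lines evaluates this maximum in $O(3^d)$ steps. Working from the prosumers to the PCC yields an optimal stable partition. ∎
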